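\documentclass[pdflatex,sn-mathphys-num]{sn-jnl}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{xcolor}
\usepackage{manyfoot}

\theoremstyle{thmstyleone}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{thmstyletwo}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\theoremstyle{thmstylethree}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\Jreg}{J_{\mathrm{reg}}}
\newcommand{\Jcomp}{J_{\mathrm{comp}}}
\newcommand{\JZeno}{J_{\mathrm{Zeno}}}

\begin{document}

\title[The Price of Avoiding Zeno]{The Price of Avoiding Zeno in Quadratic Optimal Control of Single-Contact Impact Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
Optimal control of impact systems is studied for one unilateral constraint, a coefficient of restitution $0<e\leq 1$, Lipschitz control-affine dynamics, and a cost quadratic in an unconstrained control. Clark asked whether the best cost among trajectories kept $\varepsilon$-far from the Zeno point tends to the cost of the Zeno strategy as $\varepsilon\to0$. The answer is negative. When trajectories with finitely many resets converge to one with contact force $N$, their costs exceed its cost, in the limit, by at least $\frac32\big(\frac{1-e}{1+e}\big)^2\int N^2/\sigma\,dt$. Here $\sigma$ is the squared gain from the control to the normal acceleration.

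If $\sigma$ is bounded away from zero, this bound is sharp for every trajectory. This identifies the limit as $\varepsilon\to0$ and gives a necessary and sufficient condition for the absence of a gap. For the bouncing ball under unit gravity, the least long-run cost per unit time of avoiding Zeno is $3(1-e)^2/(8(1-e+e^2))$. Finally, an affine example is given in which no trajectory with finitely many resets is optimal even within that class, and the loss from allowing only $K$ resets is computed to leading order.
}

\keywords{Hybrid systems, Optimal control, Zeno, Lavrentiev gap}

\maketitle

\section{Introduction}\label{sec:intro}
Optimal control problems for hybrid systems are usually solved by searching among trajectories with finitely many resets. This is the setting of the hybrid maximum principle, e.g. \cite{dmitruk,symplectic}, and of the shooting methods built upon it. A model problem is the hybrid affine quadratic regulator of Clark \cite{clark}, where a quadratic cost is minimized subject to
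\begin{equation*}
	\begin{cases}
		\dot{x} = Ax + Bu + b, & x\not\in\Sigma, \\
		x^+ = Cx, & x\in\Sigma.
	\end{cases}
\end{equation*}
For mechanical systems the guard $\Sigma$ is half of a hyperplane. The simplest instance is the controlled bouncing ball, with height $h\geq0$ and velocity $v$:
\begin{equation}\label{eq:ball}
	\begin{cases}
		\dot h = v, \quad \dot v = -1+u, & (h,v)\not\in\Sigma, \\
		v^+ = -ev, & (h,v)\in\Sigma = \{h=0,\ v<0\}.
	\end{cases}
\end{equation}
When $e<1$ the uncontrolled ball is Zeno: it bounces infinitely often in finite time and then lies on the floor.

Clark and Oprea \cite{clarkoprea} observed that a controller may profit from this. Letting the ball come to rest and lifting it at the last moment can be cheaper than all the trajectories that they found by shooting. In \cite[\S6.4]{clark}, the cost $\JZeno$ of this strategy is compared with the best cost $J_\varepsilon$ among trajectories that stay $\varepsilon$-far from the Zeno point. It is stated there that, for robustly Zeno systems and each $\varepsilon>0$, there is a horizon for which $J_\varepsilon>\JZeno$. The following question is left open: for a \textit{fixed} horizon, does $J_\varepsilon\to\JZeno$ as $\varepsilon\to0$?

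There is reason to expect so. A resting ball is uniformly close to one that makes tiny bounces, and the mechanical energy lost per unit time tends to zero with their height. Moreover, Caponigro, Ghezzi, Piccoli, and Tr\'elat \cite{cgpt} proved that penalizing the number of switches recovers the cost of an optimal Zeno trajectory in the limit. Their trajectories, however, end at the Zeno time. In the opposite direction, Or and Teel \cite{orteel} determined when a ball whose acceleration ranges over an interval is necessarily Zeno. This constrains the amplitude of a control that avoids Zeno, rather than its cost.

The difficulty lies after the Zeno time. A resting body is held up by a contact force $N$, which is free of charge. A trajectory with finitely many resets can receive momentum from the floor only through impacts. Inelastic impacts must be sustained by an oscillating control, and the required amplitude does not shrink with the size of the bounces. We compute the resulting cost. For the running cost $q(x)+\frac12|u|^2$ and normal acceleration $f(x)+g(x)^\top u$, with $|g|$ bounded away from zero, minimizing $J$ over trajectories with finitely many resets amounts to minimizing
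\begin{equation}\label{eq:intro_main}
	\overline{J} = J + \frac32\left(\frac{1-e}{1+e}\right)^2\int_0^T \frac{N(t)^2}{|g(x(t))|^2}\,dt
\end{equation}
over all trajectories, Zeno or not. In the language of the calculus of variations this is a Lavrentiev gap. Describing such a gap as an extra term in a relaxed functional is the viewpoint of Buttazzo and Mizel \cite{bm}.

All results concern a single constraint with Newton's restitution law, under Assumption \ref{ass:data} below. They are as follows.
\begin{itemize}
	\item The functional \eqref{eq:intro_main} bounds from below the limiting cost of any approximation with finitely many resets (Theorem \ref{thm:lower}). The dimension is arbitrary, the dynamics may be nonlinear, and nothing is assumed about the set of contact times.
	\item If $|g|$ is bounded away from zero, the bound is attained for every trajectory (Theorem \ref{thm:upper}). Then $J_\varepsilon\to\min\overline J$ for initial states off the Zeno set. This equals the true optimal cost exactly when $e=1$ or some optimal trajectory has no contact force (Corollary \ref{cor:limit}).
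	\item For the bouncing ball, the linear growth rate of $J_\varepsilon$ in the horizon is found for all small $\varepsilon$. The question of \cite{clark} has a negative answer already for the dynamics, cost, and horizon of the numerical example there (Proposition \ref{prop:ball}).
	\item In a three-dimensional affine example, the infimum over trajectories with finitely many resets is not attained. With at most $K$ resets it is missed by an explicit constant times $1/K$, to leading order (Theorem \ref{thm:rate}).
\end{itemize}

Section \ref{sec:prelim} fixes the class of systems and a solution concept that continues past Zeno times. The lower bound is proved in \S\ref{sec:lower} and its sharpness in \S\ref{sec:upper}. The two examples are worked out in Section \ref{sec:examples}, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries on Impact Systems}\label{sec:prelim}
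Write the state as $x=(h,v,z)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{n-2}$, where $h\geq0$ is the constraint function and $v$ is the normal velocity. The control is $u\in\mathbb{R}^m$ and the dynamics are
\begin{equation}\label{eq:system}
	\begin{cases}
		\dot h = v, \quad \dot v = f(x)+g(x)^\top u, \quad \dot z = F(x)+G(x)u, & x\not\in\Sigma, \\
		x^+ = Cx := (h,-ev,z), & x\in\Sigma,
	\end{cases}
\end{equation}
where $\Sigma=\{h=0,\ v<0\}$. Resets can accumulate only at $\mathcal{Z}=\{h=v=0\}$, which we call the Zeno set. Two quantities appear throughout:
\begin{equation*}
	\rho := \frac{1-e}{1+e}, \qquad \sigma(x) := |g(x)|^2.
\end{equation*}
Note that
\begin{equation}\label{eq:rho}
	e(1+\rho)=1-\rho.
\end{equation}

Fix a horizon $T>0$ and an initial state $x_0=(h_0,v_0,z_0)\not\in\Sigma$ with $h_0\geq0$. The cost is
\begin{equation}\label{eq:cost}
	J(x,u) = \int_0^T \left( q(x)+\frac12|u|^2\right)dt + \hat\varphi\left(x(T^-)\right).
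\end{equation}
A hybrid arc that reaches the guard at time $T$ may end either before or after the reset. Given a terminal cost $\varphi$, we therefore set $\hat\varphi=\min\{\varphi,\varphi\circ C\}$ on $\Sigma$ and $\hat\varphi=\varphi$ elsewhere. The following is in force for the whole paper.

\begin{ass}\label{ass:data}
	The restitution satisfies $0<e\leq1$. The maps $f,g,F,G$ are globally Lipschitz, $g$ and $G$ are bounded, and $q,\varphi$ are continuous and nonnegative.
\end{ass}

\begin{remark}
	This covers the regulator of \cite{clark} for affine mechanical systems with Newton's restitution law and nonnegative running cost. If the mass matrix is $M$ and the constraint has normal covector $\lambda$, then velocities jump along $M^{-1}\lambda$. Take for $z$ the remaining positions together with velocity coordinates that annihilate $M^{-1}\lambda$. Completing the square in $u$ and rescaling puts the cost in the form \eqref{eq:cost}. In the terminology of \cite{clark}, the resets are weakly actuated and the Zeno behavior is of Type II.
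\end{remark}

\subsection{Completed Arcs}
Solutions can be continued past a Zeno time by attaching a constrained motion \cite{life} or by enlarging the time domain \cite{df}. We need a class that is closed under limits, and so use the measure formulation of Moreau \cite{moreau}; see also \cite{ballard}. It is convenient to isolate the normal motion.

\begin{definition}[Profile]
	A \textit{profile} is a pair $(h,a)$, with $h:[0,T]\to[0,\infty)$ Lipschitz and $a\in L^2(0,T)$, such that
	\begin{enumerate}
		\item $v=\dot h$ has bounded variation,
		\item the measure $\mu := Dv-a\,dt$ on $(0,T)$ is nonnegative and concentrated on $\{h=0\}$, and
		\item $v(t^+)=-ev(t^-)$ whenever $t\in(0,T)$ and $h(t)=0$.
	\end{enumerate}
	A \textit{reset} is a time $t\in(0,T)$ with $h(t)=0$ and $v(t^-)<0$. The \textit{contact force} is $N:=-a\mathbf{1}_{\{h=0\}}\in L^2(0,T)$. The profile is \textit{regular} if it has finitely many resets and $N=0$ a.e.
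\end{definition}

The jumps of $v$ are removed by passing to
\begin{equation*}
	w := W(v), \qquad W(v):=\max\{v,-ev\}, \qquad e|v|\leq w\leq |v|.
\end{equation*}
Nonsmooth changes of variable of this kind are classical in impact mechanics, cf. \cite{brogliato}.

\begin{lemma}\label{lem:structure}
	For any profile,
	\begin{equation}\label{eq:mu}
		\mu = \sum_{\text{resets } t}(1+e)|v(t^-)|\,\delta_t + N\,dt.
	\end{equation}
	In particular, $N\geq0$ a.e. Moreover, $w$ is continuous and $|w(t)-w(s)|\leq\int_s^t|a|$ for $s\leq t$.
\end{lemma}
\begin{proof}
	At an interior zero of $h$ we have $v(t^-)\leq0\leq v(t^+)$. Such a time is either one of the countably many resets, or belongs to the set $Z$ of zeros at which $v$ is continuous and vanishes. The derivative measure of a function of bounded variation restricts to zero on any set where the function is continuous and equal to a given constant \cite[Propositions 3.73 and 3.92]{afp}. Hence $\mu=-a\,dt$ on $Z$, which gives \eqref{eq:mu}.

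	The restitution law makes $w$ continuous. In the open set $\{w>0\}\cap(0,T)$, every zero of $h$ is a reset and is therefore isolated. So $w$ is locally absolutely continuous there, with $|\dot w|\leq|a|$. To get the inequality, start at whichever of $s,t$ has the larger value of $w$. Integrate towards the other, stopping at the first zero of $w$ if there is one.
\end{proof}

\begin{definition}[Completed, Regular, and $\varepsilon$-Far Arcs]
	A \textit{completed arc} is a pair $(x,u)$, with $u\in L^2$ and $x=(h,v,z)$, such that
	\begin{enumerate}
		\item $(h,a)$ is a profile, where $a=f(x)+g(x)^\top u$ and $v=\dot h$,
		\item $z$ is absolutely continuous and $\dot z=F(x)+G(x)u$ a.e., and
		\item $x(0^+)=x_0$.
	\end{enumerate}
	It is \textit{regular} if its profile is. It is \textit{$\varepsilon$-far} if it is regular, $u\in L^\infty$, and $h^2+v^2>\varepsilon^2$ throughout. The infima of $J$ over these three classes are denoted by
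	\begin{equation*}
		\Jcomp\leq\Jreg\leq J_\varepsilon.
	\end{equation*}
	Arcs $(x_k,u_k)$ \textit{converge} to $(x,u)$ if $x_k\to x$ in $L^2$ and $u_k\rightharpoonup u$ weakly in $L^2$.
\end{definition}

By \eqref{eq:mu}, the regular arcs are the ordinary solutions of \eqref{eq:system} in $\{h\geq0\}$ with finitely many resets. They may touch $\mathcal{Z}$, and may stay on it if the control carries the whole load. For $n=2$, $J_\varepsilon$ is the quantity introduced in \cite[\S6.4]{clark}.

\subsection{Compactness}
\begin{lemma}\label{lem:compact}
	Let $(x_k,u_k)$ be completed arcs with $u_k$ bounded in $L^2$. Then the $x_k$ are uniformly bounded, and a subsequence converges to a completed arc $(x,u)$. Along it, $x_k\to x$ a.e., $a_k\rightharpoonup a$ in $L^2$, $\mu_k\to\mu$ as distributions, and
	\begin{equation}\label{eq:defect}
		\liminf_{k\to\infty}J(x_k,u_k)\geq J(x,u)+\liminf_{k\to\infty}\frac12\lVert u_k-u\rVert_{L^2}^2.
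	\end{equation}
\end{lemma}
\begin{proof}
	By Lemma \ref{lem:structure}, the function $y_k=h_k+w_k+|z_k|$ satisfies
	\begin{equation*}
		y_k(t)\leq y_k(0)+c\int_0^t\left(1+y_k+|u_k|\right)ds
	\end{equation*}
	with $c$ independent of $k$. Gronwall's inequality bounds $x_k$ uniformly, so $a_k$ is bounded in $L^2$. The mass of $\mu_k$ is $v_k(T^-)-v_0-\int a_k$, so the total variation of $v_k$ is bounded. The functions $h_k,w_k,z_k$ are equicontinuous.

	By the theorems of Helly and Arzel\`a--Ascoli, we may pass to a subsequence such that $(h_k,w_k,z_k)\to(h,w,z)$ uniformly, $v_k\to v=\dot h$ a.e. with $v$ of bounded variation, and $u_k\rightharpoonup u$. As the dynamics are affine in the control, $a_k\rightharpoonup a=f(x)+g(x)^\top u$ and $z$ solves its equation. Thus $\mu_k\to\mu=Dv-a\,dt$. This measure is nonnegative, and it vanishes on $\{h>0\}$ because $h_k\to h$ uniformly.

	The continuous function $w$ equals $W(v)$ a.e., so $W(v(t^\pm))=w(t)$. At an interior zero of $h$, where $v(t^-)\leq0\leq v(t^+)$, this is the restitution law. If $h_0=0$, then $v_0$ and $v(0^+)$ are nonnegative and have the same image under $W$, so they agree. If $h_0>0$, they agree because the $v_k$ are equicontinuous near $0$. Hence $(x,u)$ is a completed arc.

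	Write $\hat\varphi(x_k(T^-))=\varphi(\xi_k)$, where $\xi_k$ is $x_k(T^-)$ or, if that point is on the guard, possibly its reset. If $h(T)>0$, then $\xi_k\to x(T^-)$ by equicontinuity near $T$. If $h(T)=0$, then $v(T^-)\leq0$, and the convergence of $(h_k,w_k,z_k)(T)$ forces every limit point of $\xi_k$ to be $x(T^-)$ or $Cx(T^-)$. In both cases $\liminf\varphi(\xi_k)\geq\hat\varphi(x(T^-))$. Finally, $\int q(x_k)\to\int q(x)$ and $\lVert u_k\rVert^2=\lVert u\rVert^2+\lVert u_k-u\rVert^2+o(1)$, which proves \eqref{eq:defect}.
\end{proof}

\section{A Lower Bound for Regular Arcs}\label{sec:lower}
We show that the last term in \eqref{eq:defect} cannot be small when regular arcs imitate a contact force. The following motion suggests its size.

\begin{example}[Periodic Bouncing]\label{ex:periodic}
	Consider the cubic
	\begin{equation}\label{eq:beta}
		\beta(s)=\frac12 s(1-s)\left[1-\rho(1-2s)\right], \qquad \beta''(s)=-1+3\rho(1-2s).
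	\end{equation}
	It is positive on $(0,1)$ and vanishes at both ends, with $\beta'(0)=(1-\rho)/2$ and $\beta'(1)=-(1+\rho)/2$. By \eqref{eq:rho}, its $1$-periodic extension obeys the restitution law. For constants $N,\tau>0$, the function $h(t)=N\tau^2\beta(t/\tau)$ therefore defines a regular profile.

	As $\tau\to0$, this profile converges to rest with contact force $N$. Its acceleration is $-N$ plus a sawtooth of amplitude $3\rho N$. The mean square of the sawtooth is $3\rho^2N^2$, independently of $\tau$.
\end{example}

No other pattern of bounces does better. To prove this, we test an arbitrary regular arc against a sawtooth adapted to its own resets.

\begin{definition}[Sawtooth]
	Let $t_1<\dots<t_K$ be the resets of a regular profile, and put $t_0=0$, $t_{K+1}=T$, and $\tau_j=t_{j+1}-t_j$. The intervals $(t_j,t_{j+1})$ are its \textit{cells}. On the $j^{th}$ cell define
	\begin{equation*}
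		\psi(t):=1-\frac{2(t-t_j)}{\tau_j}, \qquad Y(t):=\left(\psi(t)+\rho\right)v(t)+\frac{2h(t)}{\tau_j}.
	\end{equation*}
\end{definition}

On every cell, $\psi$ has mean $0$ and $\psi^2$ has mean $1/3$.

\begin{lemma}\label{lem:Y}
	For a regular profile, $Y\in H^1(0,T)$ and $\dot Y=(\psi+\rho)a$.
\end{lemma}
\begin{proof}
	Within a cell, the terms $\dot\psi v$ and $2\dot h/\tau_j$ cancel. At a reset, $Y^-=(\rho-1)v^-$ and $Y^+=-e(1+\rho)v^-$. These agree by \eqref{eq:rho}.
\end{proof}

\begin{remark}
	The multiplier $p=\psi+\rho$ is piecewise affine and jumps by $p^-=-ep^+$. This is how the velocity co-state of the bouncing ball behaves in the hybrid maximum principle \cite{clarkoprea}. Here it serves only as a test function: the arc need not be an extremal, and the Hamiltonian need not be conserved.
\end{remark}

The set where $N>0$ may have positive measure and contain no interval. The next lemma allows us to localize to it nonetheless.

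\begin{lemma}\label{lem:level}
	Let $S\subset[0,T]$ be measurable and let $X_k\in H^1(0,T)$ have $\dot X_k$ bounded in $L^2(0,T)$. If $X_k\to0$ a.e. on $S$, then $\dot X_k\rightharpoonup0$ in $L^2(S)$.
\end{lemma}
\begin{proof}
	We may assume that $S$ has positive measure. Then $X_k$ converges at some point and so is bounded in $H^1$. Every subsequence has a further subsequence that converges uniformly, and weakly in $H^1$, to some $X$. As $X=0$ a.e. on $S$, also $\dot X=0$ a.e. on $S$.
\end{proof}

\begin{theorem}\label{thm:lower}
	Suppose that regular arcs $(x_k,u_k)$ converge to a completed arc $(x,u)$ with contact force $N$. Then
	\begin{equation}\label{eq:Jbar}
		\liminf_{k\to\infty}J(x_k,u_k)\ \geq\ \overline J(x,u):=J(x,u)+\frac32\int_0^T\frac{\rho^2N^2}{\sigma(x)}\,dt.
	\end{equation}
	The integrand is read as $0$ where $\rho N=0$, and as $+\infty$ where $\sigma(x)=0<\rho N$.
\end{theorem}
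\begin{proof}
	Pass to a subsequence that realizes the lower limit and satisfies the conclusions of Lemma \ref{lem:compact}. Let $S=\{N>0\}$.

	We first show that the cells shrink on $S$. Let $t\in S\cap(0,T)$ be a density point of $S$ that is not a reset of any $x_k$; almost every point of $S$ is of this kind. For every small $\delta>0$, both $(t-\delta,t)$ and $(t,t+\delta)$ have positive $\mu$-measure. Since $\mu_k\to\mu$, both have positive $\mu_k$-measure for large $k$. As $x_k$ is regular, both then contain resets of $x_k$. So the cell of $x_k$ containing $t$ eventually has a reset at each end, and its length $\ell_k$ tends to zero.

	The function $h_k$ vanishes at both ends of this cell, so $v_k$ vanishes somewhere inside. Hence, on the cell,
	\begin{equation*}
		|v_k|\leq \ell_k^{1/2}\lVert a_k\rVert_{L^2}, \qquad h_k\leq \ell_k^{3/2}\lVert a_k\rVert_{L^2},
	\end{equation*}
	and $Y_k(t)\to0$. The integrals $\int_0^t\psi_k$ and $\int_0^t(\psi_k^2-\frac13)$ are at most $\ell_k$ in absolute value, since complete cells contribute nothing. Three applications of Lemma \ref{lem:level}, together with Lemma \ref{lem:Y}, give
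	\begin{equation}\label{eq:weak_limits}
		(\psi_k+\rho)a_k\rightharpoonup0, \qquad \psi_k\rightharpoonup0, \qquad \psi_k^2\rightharpoonup\frac13 \qquad\text{in } L^2(S).
	\end{equation}

	Let $\phi$ be a bounded measurable function on $S$. Write
	\begin{equation*}
		\psi_k(a_k-a)=(\psi_k+\rho)a_k-\rho a_k-\psi_ka.
	\end{equation*}
	As $a_k\rightharpoonup a=-N$ on $S$, \eqref{eq:weak_limits} yields $\int_S\phi\psi_k(a_k-a)\to\int_S\rho N\phi$. Moreover,
	\begin{equation*}
		a_k-a-g(x)^\top(u_k-u)=f(x_k)-f(x)+\left[g(x_k)-g(x)\right]^\top u_k\to0 \quad\text{in } L^1.
	\end{equation*}
	Now integrate the pointwise inequality
	\begin{equation*}
		\frac12|u_k-u|^2\geq\phi\psi_k\,g(x)^\top(u_k-u)-\frac12\phi^2\psi_k^2\,\sigma(x)
	\end{equation*}
	over $S$ and pass to the limit:
	\begin{equation*}
		\liminf_{k\to\infty}\frac12\lVert u_k-u\rVert_{L^2}^2\geq\int_S\left(\rho N\phi-\frac{\sigma(x)}{6}\phi^2\right)dt.
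	\end{equation*}
	Take $\phi=\min\{3\rho N/\sigma(x),M\}$, with the conventions of the statement. As $M\to\infty$, the integrand is nonnegative and increases to $3\rho^2N^2/(2\sigma(x))$. The result follows from monotone convergence and \eqref{eq:defect}.
\end{proof}

\begin{remark}
	If $g\equiv0$ and $e<1$, then no arc with a nonzero contact force is a limit of regular arcs. Indeed, the costs of a convergent sequence are bounded, while the right side of \eqref{eq:Jbar} is infinite.
\end{remark}

\section{Sharpness of the Lower Bound}\label{sec:upper}
To attain \eqref{eq:Jbar}, the control must be able to produce the bouncing of Example \ref{ex:periodic}. This section therefore makes the following assumption.
\begin{ass}\label{ass:actuated}
	The control acts on the normal acceleration: $\inf_x\sigma(x)>0$.
\end{ass}
For an affine system, this only asks that the constant vector $g$ be nonzero. The other degrees of freedom may be unactuated.

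\subsection{Approximation of Profiles}
\begin{proposition}\label{prop:profiles}
	Let $(h,a)$ be a profile with contact force $N$, and let $\omega$ be a measurable weight bounded above and below by positive constants. There are regular profiles $(h_k,a_k)$, with the same initial values $(h_0,v_0)$, such that
	\begin{enumerate}
		\item $(h_k,v_k)\to(h,v)$ in $L^\infty$ and $a_k\rightharpoonup a$ in $L^2$,
		\item $\int\omega\,(a_k-a)^2\,dt\to3\rho^2\int\omega N^2\,dt$, and
		\item $h_k(T)=0$ if $h(T)=0>v(T^-)$.
	\end{enumerate}
	If $(h_0,v_0)\neq(0,0)$, one may also require that $a_k\in L^\infty$ and $\inf_t(h_k^2+v_k^2)>0$ for each $k$.
\end{proposition}
\begin{proof}
	The profile is modified three times.

	\textit{Step 1: finitely many resets.} Call the components of $\{h>0\}\subset[0,T]$ \textit{flights}. Every reset is the common endpoint of two flights. Given a finite family $\mathcal{F}$ of flights, call a reset \textit{dropped} unless both of its flights are in $\mathcal{F}$. For $I\in\mathcal{F}$, let $\chi_I$ be the affine function that equals $0$ at each endpoint of $I$ that is a dropped reset, and $1$ at any other endpoint. For $I\not\in\mathcal{F}$, let $\chi_I=0$. Put $h^{(1)}=\chi_Ih$ on each flight $I$, and $h^{(1)}=0$ elsewhere.

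	The function $h^{(1)}$ is nonnegative and piecewise $H^2$, with finitely many pieces. At a reset that is not dropped, both of its one-sided slopes are those of $h$. At every other interior zero, both slopes vanish. So $h^{(1)}$ obeys the restitution law and has finitely many resets. Let $c^{(1)}$ be its piecewise second derivative.

	Let $\mathcal{F}$ increase to the family of all flights. For each fixed $I$, eventually $\chi_I\equiv1$. In particular, the flights with an endpoint at $0$ or $T$ are eventually unchanged, and then so are the initial and final values of $(h,v)$. On any other flight, $h$ vanishes at both ends, so
	\begin{equation*}
		\sup_I|v|\leq|I|^{1/2}\lVert a\rVert_{L^2(I)}, \qquad \sup_I h\leq|I|\sup_I|v|.
	\end{equation*}
	Since $c^{(1)}=\chi_Ia+2\dot\chi_Iv$ and $|\dot\chi_I|\leq1/|I|$, we get
	\begin{equation*}
		\lVert c^{(1)}-a\rVert_{L^2(I)}\leq3\lVert a\rVert_{L^2(I)}, \qquad \sup_I|v^{(1)}-v|\leq2|I|^{1/2}\lVert a\rVert_{L^2(I)}.
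	\end{equation*}
	The sum of $\lVert a\rVert^2_{L^2(I)}$ over the altered flights tends to zero. Hence $v^{(1)}\to v$ in $L^\infty$ and $c^{(1)}\to a\mathbf{1}_{\{h>0\}}=a+N$ in $L^2$.

	Let $U$ be the complement in $(0,T)$ of the closures of the flights in $\mathcal{F}$. It is open, $h^{(1)}=0$ on $U$, and $N=0$ a.e. outside $U$. Approximate $N$ in $L^2$ by a function $N^{(1)}$ that is a positive constant on each of finitely many disjoint compact intervals in $U$, and zero elsewhere. With $a^{(1)}:=c^{(1)}-N^{(1)}$, the pair $(h^{(1)},a^{(1)})$ is a profile with contact force $N^{(1)}$. The function $a^{(1)}$ is as close to $a$ in $L^2$ as we wish.

	\textit{Step 2: no contact force.} Take one of these intervals, on which $N^{(1)}=\nu>0$, and divide it into $r\geq3$ cells of equal length $\tau$. On each cell, with local coordinate $s\in[0,1]$, set $h^{(2)}=\nu\tau^2\beta(s)$. Multiply this by $s$ on the first cell and by $1-s$ on the last, so that the slope vanishes at both ends of the interval. Do this on each interval, and put $h^{(2)}=h^{(1)}$ elsewhere. Together with its piecewise second derivative $a^{(2)}$, this is a regular profile.

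	By \eqref{eq:beta}, $a^{(2)}-a^{(1)}=3\rho\nu(1-2s)$ on all cells except the first and last. On those two, the difference is bounded independently of $r$. Rapidly oscillating bounded periodic functions converge weak-$*$ to their means. So, as $r\to\infty$,
	\begin{equation*}
		\lVert v^{(2)}-v^{(1)}\rVert_{L^\infty}\to0, \quad a^{(2)}\rightharpoonup a^{(1)}, \quad \int\omega\,\big(a^{(2)}-a^{(1)}\big)^2\to3\rho^2\int\omega\,\big(N^{(1)}\big)^2.
	\end{equation*}

	\textit{Step 3: leaving the Zeno set.} This step is performed only if $(h_0,v_0)\neq(0,0)$. Let $\mathcal{P}$ be the finite set consisting of $0$, the resets of $h^{(2)}$, and also $T$ if $h(T)=0>v(T^-)$. The set $Z=\{h^{(2)}=w^{(2)}=0\}$ is compact and disjoint from $\mathcal{P}$. Every zero of $h^{(2)}$ lies in $\mathcal{P}\cup Z$.

	Add to $h^{(2)}$ a small multiple of a smooth nonnegative function that is positive on $Z$ and vanishes near $\mathcal{P}$. The result vanishes only at points of $\mathcal{P}$, and its one-sided slopes at each zero are nonzero. Between consecutive points of $\mathcal{P}\cup\{T\}$, approximate it in $H^2$ by a smooth function with the same endpoint values and slopes. (Subtract the Hermite cubic and use the density of $C_c^\infty$ in $H_0^2$.) Convergence in $H^2$ implies convergence in $C^1$, so a close approximation has no new zeros. This gives a regular profile with bounded acceleration and with $h^2+v^2$ bounded away from zero. The changes to the velocity in $L^\infty$ and to the acceleration in $L^2$ are arbitrarily small.

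	To finish, carry out the steps in order, each with error at most $1/k$. In Step 2, measure weak convergence by the uniform distance between the primitives of the accelerations. The triangle inequality in $L^2(\omega\,dt)$ gives (2). In particular, $a_k$ is bounded in $L^2$. Its primitives converge uniformly to that of $a$, so $a_k\rightharpoonup a$. The other claims are preserved by each step.
\end{proof}

\subsection{The Limit of the Non-Zeno Costs}
\begin{theorem}\label{thm:upper}
	Under Assumption \ref{ass:actuated}, every completed arc $(x,u)$ is the limit of regular arcs $(x_k,u_k)$ with
	\begin{equation*}
		\lim_{k\to\infty}J(x_k,u_k)=\overline J(x,u).
	\end{equation*}
	If $x_0\not\in\mathcal{Z}$, each $(x_k,u_k)$ can be taken $\varepsilon_k$-far for some $\varepsilon_k>0$.
\end{theorem}
\begin{proof}
	Apply Proposition \ref{prop:profiles} with $\omega(t)=1/\sigma(x(t))$, and choose $\bar u_k\in L^\infty$ with $\bar u_k\to u$ in $L^2$. The map $\Gamma=g/\sigma$ is bounded and Lipschitz. The feedback
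	\begin{equation*}
		\mathcal{K}(\xi,\alpha,\bar u):=\bar u+\Gamma(\xi)\left[\alpha-f(\xi)-g(\xi)^\top\bar u\right]
	\end{equation*}
	produces the normal acceleration $\alpha$ at the state $\xi$. Define $x_k=(h_k,v_k,z_k)$ and $u_k$ by
	\begin{equation}\label{eq:zk}
		\dot z_k=F(x_k)+G(x_k)u_k, \qquad u_k=\mathcal{K}(x_k,a_k,\bar u_k), \qquad z_k(0)=z_0.
	\end{equation}
	The right side of this differential equation is locally Lipschitz in $z_k$, with an integrable constant, and is bounded by $c(1+|z_k|+|a_k|+|\bar u_k|)$. So it has a unique solution on $[0,T]$, and the $z_k$ are uniformly bounded and equicontinuous. The pair $(x_k,u_k)$ is a regular arc. It is $\varepsilon_k$-far when the last claim of Proposition \ref{prop:profiles} is used.

	The feedback is affine in $(\alpha,\bar u)$. Hence any uniform limit of a subsequence of $z_k$ solves \eqref{eq:zk} with $(h,v,a,u)$ in place of $(h_k,v_k,a_k,\bar u_k)$. So does $z$, since $\mathcal{K}(x,a,u)=u$. By uniqueness, $x_k\to x$ in $L^\infty$, and therefore
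	\begin{equation*}
		u_k-u-\Gamma(x)(a_k-a)\to0\quad\text{in } L^2.
	\end{equation*}
	As $|\Gamma(x)|^2=\omega$, it follows that $u_k\rightharpoonup u$ and
	\begin{equation*}
		\frac12\lVert u_k\rVert_{L^2}^2\to\frac12\lVert u\rVert_{L^2}^2+\frac32\int_0^T\frac{\rho^2N^2}{\sigma(x)}\,dt.
	\end{equation*}
	Also $x_k(T^-)\to x(T^-)$, and $x_k(T^-)\in\Sigma$ for large $k$ if $x(T^-)\in\Sigma$. Thus $\limsup\hat\varphi(x_k(T^-))\leq\hat\varphi(x(T^-))$, and so $\limsup J(x_k,u_k)\leq\overline J(x,u)$. Theorem \ref{thm:lower} gives the opposite inequality.
\end{proof}

\begin{corollary}\label{cor:limit}
	Under Assumption \ref{ass:actuated}, both $J$ and $\overline J$ attain their minima over completed arcs, and the following hold.
	\begin{enumerate}
		\item $\Jreg=\min\overline J$. Every minimizing sequence of regular arcs has a subsequence that converges to a minimizer of $\overline J$.
		\item If $x_0\not\in\mathcal{Z}$, then $\lim_{\varepsilon\to0}J_\varepsilon=\min\overline J$.
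		\item $\Jreg=\Jcomp$ if and only if $e=1$ or some completed arc minimizing $J$ has $N=0$ a.e.
	\end{enumerate}
\end{corollary}
\begin{proof}
	Regular arcs exist: use \eqref{eq:zk} to follow any smooth $h$ that has the given initial values and is positive on $(0,T]$. Since $J\geq\frac12\lVert u\rVert_{L^2}^2$, Lemma \ref{lem:compact} applies to minimizing sequences and shows that $\Jcomp$ is attained.

	A minimizing sequence of regular arcs has a convergent subsequence, whose limit satisfies $\overline J\leq\Jreg$ by Theorem \ref{thm:lower}. By Theorem \ref{thm:upper}, every completed arc satisfies $\overline J\geq\Jreg$. This proves (1). Claim (2) follows from the last part of Theorem \ref{thm:upper}, as $J_\varepsilon\geq\Jreg$ is monotone in $\varepsilon$. Finally, $\min\overline J=\min J$ holds exactly when some minimizer of $J$ has $\rho N=0$ a.e.
\end{proof}

\begin{remark}
	An accumulation of resets is, by itself, harmless. By Theorem \ref{thm:upper}, a Zeno arc with $N=0$ can be approximated at no extra cost. The gap is caused entirely by the time spent pressing on the constraint.
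\end{remark}

\section{Examples}\label{sec:examples}
Both examples concern a ball with $0<e<1$ under a prescribed load $\gamma(t)$:
\begin{equation}\label{eq:load}
	\dot h=v, \qquad \dot v=-\gamma(t)+u, \qquad h_0=0, \qquad q=0.
\end{equation}
Section \ref{sec:ball} takes a constant load and \S\ref{sec:decreasing} a decreasing one. At rest, the load is shared as $\gamma=u+N$. The integrand of $\overline J$ is then $\frac12u^2+\frac32\rho^2N^2$. It is least for $N=\nu\gamma$, where it equals $\kappa\gamma^2$, with
\begin{equation*}
	\nu:=\frac{1}{1+3\rho^2}, \qquad \theta:=3\rho\nu, \qquad \kappa:=\frac{\theta\rho}{2}=\frac{3(1-e)^2}{8(1-e+e^2)}.
\end{equation*}
We will use the identities $\theta(\rho^2+\frac13)=\rho$ and $1-\theta\rho=\nu$. For \eqref{eq:load}, the sawtooth argument has a non-asymptotic form.

\begin{lemma}\label{lem:dual}
	Consider a regular arc of \eqref{eq:load}. Let $p$ be affine on each cell, with $p(t_j^-)=-ep(t_j^+)$ at each reset and $p(T)=0$. Then
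	\begin{equation*}
		\frac12\int_0^Tu^2=\int_0^T\left(p\gamma-\frac12p^2\right)+\frac12\int_0^T(u-p)^2-p(0)v_0-\dot p(T)h(T).
	\end{equation*}
\end{lemma}
\begin{proof}
	The function $pv-\dot ph$ is continuous across resets and has derivative $p(u-\gamma)$. Integrate this and use $\frac12u^2=\frac12(u-p)^2+pu-\frac12p^2$.
\end{proof}

\subsection{The Bouncing Ball}\label{sec:ball}
Let $\gamma=1$, which gives \eqref{eq:ball}, and put
\begin{equation*}
	P:=\theta(1+\rho)=\frac{3(1-e)}{2(1-e+e^2)}\leq\frac32.
\end{equation*}
The cost $\JZeno$ of \cite[\S6.4]{clark} is the optimal cost of a ball that starts from rest at a freely chosen time. The second part below uses the restitution, cost, and horizon of \cite[\S7.4]{clark}, with the ball starting on the floor.

\begin{proposition}\label{prop:ball}
	Let $x_0=(0,v_0)$ with $v_0>0$.
	\begin{enumerate}
		\item If $\varphi=0$, then $\Jcomp=0$. There are $\tau,\varepsilon_0>0$, independent of $T$, such that
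		\begin{equation*}
			\kappa T-Pv_0\leq\Jreg\leq J_\varepsilon\leq\kappa(T+\tau), \qquad 0<\varepsilon<\varepsilon_0.
		\end{equation*}
		\item Let $e=0.49$, $T=10$, $\varphi=10(h-1)^2+10v^2$, and $v_0\leq\frac12$. Then, for every $\varepsilon>0$,
		\begin{equation*}
			J_\varepsilon\geq\Jreg\geq2.19-1.02\,v_0\geq1.68, \qquad \max\{\Jcomp,\JZeno\}\leq\frac23\sqrt6<1.64.
		\end{equation*}
	\end{enumerate}
\end{proposition}
\begin{proof}
	Given a regular arc, take $p=\theta(\psi+\rho)$ on every cell but the last. On these cells, the mean of $p-\frac12p^2$ is $\theta\rho-\frac12\theta^2(\rho^2+\frac13)=\kappa$. On the last cell, of length $\ell$, let $p$ decrease affinely from $P$ to $0$. As $\kappa=P(1-e)/4$, the mean there is
	\begin{equation*}
		\frac P2-\frac{P^2}{6}=\kappa+d, \qquad d:=P\left(\frac{1+e}{4}-\frac P6\right)>0.
	\end{equation*}
	Lemma \ref{lem:dual} gives
	\begin{equation}\label{eq:ball_bound}
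		\frac12\int_0^Tu^2\geq\kappa T-Pv_0+d\ell+\frac{Ph(T)}{\ell}\geq\kappa T-Pv_0+2\sqrt{dP\,h(T)}.
	\end{equation}

	(1) The uncontrolled ball, left at rest after its Zeno time $2v_0/(1-e)$, is a completed arc of zero cost. The lower bound follows from \eqref{eq:ball_bound}. For the upper bound, use the periodic arc $h=\nu\tau^2\beta(t/\tau)$ with $\tau$ determined by $v_0=\nu\tau(1-\rho)/2$. It stays a positive distance from the origin. Its control is $\theta(\rho+1-2s)$ in the local coordinate $s$ of each period, and this costs $\kappa\tau$ per period.

	(2) Here $\kappa>0.13$, $P<1.02$, and $2\sqrt{dP}>0.917$. For all $h\geq0$,
	\begin{equation*}
		0.917\sqrt h+10(h-1)^2\geq0.917-\frac{0.917^2}{40}>0.89,
	\end{equation*}
	as follows from $\sqrt h\geq\min\{h,1\}$. With \eqref{eq:ball_bound}, this gives the lower bound.

	The upper bound comes from the Zeno strategy of \cite{clarkoprea}. The uncontrolled ball is at rest before time $2$. Over the last $\sqrt6$ units of time, with local coordinate $s\in[0,1]$, apply $u=2(1-s)$. Then $h=3s^2-2s^3$, the final state is $(1,0)$, and the cost is $\frac23\sqrt6$.
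\end{proof}

Thus $J_\varepsilon\not\to\JZeno$. For $v_0=0.1$, every trajectory with finitely many resets costs over $25\%$ more than the Zeno strategy.

\subsection{A Decreasing Load}\label{sec:decreasing}
One might accept the gap and look for the best regular arc. Such an arc need not exist. Consider the affine system
\begin{equation}\label{eq:decreasing}
	\dot h=v, \qquad \dot v=-z+u, \qquad \dot z=-1, \qquad x_0=(0,0,1)\in\mathcal{Z},
\end{equation}
with $T=1$ and $J=\frac12\int_0^1u^2$. This is \eqref{eq:load} with $\gamma(t)=1-t$. Resting without control gives $\Jcomp=0$. Let $J^{(K)}$ be the infimum of $J$ over regular arcs with at most $K$ resets.

\begin{theorem}\label{thm:rate}
	For \eqref{eq:decreasing} with $0<e<1$, we have $\Jreg=\kappa/3$, and no regular arc attains this value. Moreover,
	\begin{equation*}
		J^{(K)}=\frac\kappa3+\frac{8\rho}{9(1+3\rho^2)^2}\cdot\frac1K+o\left(\frac1K\right), \qquad K\to\infty.
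	\end{equation*}
\end{theorem}
\begin{proof}
	Given a regular arc, let $m_j$ be the value of $\gamma$ at the midpoint of the $j^{th}$ cell and let $s_j=\tau_j/2$. On that cell $\gamma=m_j+s_j\psi$, and $m_j\geq s_j$. Set
	\begin{equation*}
		p=\theta\left[(\rho m_j+s_j)+(m_j+\rho s_j)\psi\right].
	\end{equation*}
	This runs from $P\gamma(t_j)$ to $-eP\gamma(t_{j+1})$. As $\gamma(1)=0$, Lemma \ref{lem:dual} applies, and $\dot p(1)\leq0$. The means over a cell are
	\begin{gather*}
		\langle p\gamma\rangle=\theta\left[\rho m_j^2+\frac43m_js_j+\frac\rho3s_j^2\right], \qquad \langle\gamma^2\rangle=m_j^2+\frac13s_j^2, \\
		\langle p^2\rangle=\theta^2\left[\left(\rho^2+\frac13\right)m_j^2+\frac83\rho m_js_j+\left(1+\frac{\rho^2}{3}\right)s_j^2\right].
	\end{gather*}
	Therefore
	\begin{equation*}
		\left\langle p\gamma-\frac12p^2-\kappa\gamma^2\right\rangle=\frac43\theta\nu\,m_js_j-\frac49\theta^2s_j^2=4\rho\nu^2s_j(m_j-\rho s_j).
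	\end{equation*}
	With $c:=2\rho\nu^2$, we obtain the identity
	\begin{equation}\label{eq:identity}
		J=\frac\kappa3+c\sum_j\tau_j^2(m_j-\rho s_j)+\frac12\int_0^1(u-p)^2+|\dot p(1)|\,h(1).
	\end{equation}
	The $j^{th}$ term of the sum is at least $(1-\rho)\tau_j^3/2$. Hence every regular arc has $J>\kappa/3$, and $\max_j\tau_j\to0$ along any sequence with $J\to\kappa/3$.

	\textit{Lower bound.} If there are at most $K$ resets, the Cauchy--Schwarz inequality gives
	\begin{equation*}
		(K+1)\left(J-\frac\kappa3\right)\geq c\bigg(\sum_j\tau_j\sqrt{m_j-\rho s_j}\bigg)^2.
	\end{equation*}
	The number $m_j-\rho s_j$ is a value of $\gamma$ on the $j^{th}$ cell, so this is a Riemann sum for $\int_0^1\sqrt\gamma=2/3$. Its mesh tends to zero whenever $K\to\infty$ with the left side bounded. Thus $\liminf K(J^{(K)}-\kappa/3)\geq4c/9$.

	\textit{Upper bound.} Let $D$ be a smooth positive function on $[0,1]$ with integral $1$, and define $t_j$ by $\int_0^{t_j}D=j/(K+1)$. Then
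	\begin{equation*}
		\tau_j=\frac{1+O(1/K)}{KD(t_j)}, \qquad \frac{\tau_{j+1}}{\tau_j}=1+O(1/K).
	\end{equation*}
	Put $r_j=\nu\gamma(t_j)\tau_j$ for $1\leq j\leq K$, and $r_0=r_{K+1}=0$. On the $j^{th}$ cell, with local coordinate $s\in[0,1]$, let
	\begin{equation*}
		h=\frac{\tau_j}{2}\,s(1-s)\left[(1-\rho)r_j(1-s)+(1+\rho)r_{j+1}s\right].
	\end{equation*}
	By \eqref{eq:rho}, this defines a regular arc from $x_0$ with $K$ resets, and $h(1)=0$.

	For $j\geq1$, both $r_j/\tau_j$ and $r_{j+1}/\tau_j$ equal $\nu\gamma+O(1/K)$ on the cell. Comparing with \eqref{eq:beta},
	\begin{equation*}
		u=\gamma+\nu\gamma(-1+3\rho\psi)+O(1/K)=\theta\gamma(\psi+\rho)+O(1/K)=p+O(1/K).
	\end{equation*}
	On the first cell, $r_1/\tau_0\leq2$ for large $K$. So $\frac12(u-p)^2\leq c_0$ there, with $c_0$ independent of $D$. By \eqref{eq:identity},
	\begin{equation*}
		\limsup_{K\to\infty}K\left(J^{(K)}-\frac\kappa3\right)\leq c\int_0^1\frac{\gamma}{D}\,dt+\frac{c_0}{D(0)}.
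	\end{equation*}
	Take $D=\big(\sqrt{\gamma+\delta}+\delta^{-1}\exp(-t/\delta^2)\big)/M_\delta$, where the normalizing constant $M_\delta$ tends to $2/3$ as $\delta\to0$. The right side is at most $M_\delta(2c/3+c_0\delta)$, which tends to $4c/9$. This proves the expansion, and with it $\Jreg=\kappa/3$.
\end{proof}

\begin{remark}
	The resting arc with $u=\theta\rho\gamma$ and $N=\nu\gamma$ has $\overline J=\kappa/3$, so it minimizes $\overline J$. The additional term in \eqref{eq:Jbar} can therefore be positive at an optimum of the relaxed problem.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}
For a single actuated inelastic contact, restricting attention to finitely many resets changes the functional being minimized: it adds a charge proportional to the square of the contact force. When every optimal completed arc presses on the constraint, no method that produces regular arcs can approach the optimal cost, however many resets it allows. This includes shooting with the usual hybrid maximum principle. Three questions are not treated here.
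\begin{enumerate}
	\item With several contacts and shared actuators, the sawtooth functions of different contacts can be correlated. The relaxed cost should then depend on how well the bounces can be synchronized.
	\item Theorem \ref{thm:lower} remains valid when the controls or the final state are constrained, but the construction in Theorem \ref{thm:upper} may violate such constraints. The exact relaxed cost in these cases is left open. So is the case where $g$ vanishes on part of the state-space.
	\item The arguments use the form of the mechanical reset. They do not cover general affine resets, in particular those with the Type I Zeno behavior of \cite{clark}.
\end{enumerate}

\end{document}
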